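# *Research Note*

Claude

*Autonomous unpublished manuscript*

# A Short Proof of the Classification of Tractability in RCC-5

## Abstract

Jonsson and Drakengren showed that satisfiability for a subclass of the spatial algebra RCC-5 is polynomial if the subclass lies in one of four explicit classes, and NP-complete otherwise. Their proof combines two theorems of Renz and Nebel with a computer examination of 41449 cases. We give a short proof of the whole theorem that can be checked by hand. It takes only two facts from the literature: Horn satisfiability is polynomial, and Betweenness is NP-complete.

## 1. Introduction

Qualitative spatial reasoning describes regions through the relations between them, without using coordinates. One of its basic formalisms is RCC-5 (Randell, Cui, & Cohn, 1992; Bennett, 1994), in which two regions may be disjoint, partially overlapping, properly nested in either direction, or equal. Allowing disjunctions gives 32 relations and an NP-complete satisfiability problem. It is therefore natural to ask which sets of these relations admit efficient reasoning.

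The answer was found in two stages:

- Renz and Nebel (1999; announced in 1997) proved that satisfiability is NP-complete, and that it is polynomial for a subclass of 28 relations.

- Jonsson and Drakengren (1997) found three more polynomial subclasses, and proved NP-completeness for every subclass that lies in none of the four.

The second result depends on both parts of the first. It also uses a separate algorithm for each new subclass, a machine computation of a closure, and a machine test of all 41449 sets of at most four relations.

Later work has explained parts of this picture. Bodirsky and Chen (2007) used universal algebra to obtain concise tractability proofs for fragments of RCC-5, and Bodirsky, Hils, and Krimkevich (2011) found a large tractable language of set constraints. Bodirsky and Bodor (2024) used Ramsey theory to prove a dichotomy for relations of any arity, for languages that contain all five basic relations. We know of no earlier proof of the classification of all subclasses that avoids the computer search.

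This article gives such a proof, including the parts due to Renz and Nebel. One translation into Horn clauses handles all three non-trivial polynomial classes. For hardness, we describe each of the four classes by a single implication. From relations violating these implications we derive, with at most three compositions, a comparability relation and an incomparability relation. These two relations encode Betweenness. The plan of describing classes by implications and arguing from their violations is taken from the treatment of Allen's algebra by Krokhin, Jeavons, and Jonsson (2003).

Section 2 introduces RCC-5 and its propositional encoding. Section 3 treats the polynomial cases, and Section 4 proves hardness and the main theorem. Section 5 compares the proof with earlier arguments.

## 2. The RCC-5 Algebra

We use the same semantics as Jonsson and Drakengren (1997). Any two non-empty sets stand in exactly one of the five *basic relations* of Table 1, where $\subset$ denotes proper inclusion. An *RCC-5 relation* is a set of basic relations, read as their disjunction. We write $R_5$ for the set of all 32 such relations, and call its subsets *subclasses*.

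| Relation | Holds of $X,Y$ iff | Clause saying that it fails |
|---|---|---|
| $\mathtt{DR}$ | $X\cap Y=\varnothing$ | $o_{XY}$ |
| $\mathtt{PO}$ | $X\cap Y\neq\varnothing,\ X\not\subseteq Y,\ Y\not\subseteq X$ | $o_{XY}\to p_{XY}\vee p_{YX}$ |
| $\mathtt{PP}$ | $X\subset Y$ | $p_{XY}\to p_{YX}$ |
| $\mathtt{PPI}$ | $Y\subset X$ | $p_{YX}\to p_{XY}$ |
| $\mathtt{EQ}$ | $X=Y$ | $\neg p_{XY}\vee\neg p_{YX}$ |

Table 1: The basic relations. The atom $p_{XY}$ stands for $X\subseteq Y$, and $o_{XY}$ for $X\cap Y\ne\varnothing$.

A *formula* has the form $XRY$, where $X,Y$ are variables and $R\in R_5$. An *interpretation* $M$ assigns a non-empty set to each variable. It satisfies $XRY$ if the basic relation between $M(X)$ and $M(Y)$ belongs to $R$. A *model* of a set of formulae is an interpretation that satisfies them all. For $\mathcal S\subseteq R_5$, the problem $\mathrm{RSAT}(\mathcal S)$ is:

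INSTANCE: A finite set $\Theta$ of formulae with relations from $\mathcal S$.
QUESTION: Does $\Theta$ have a model?

To express this problem in propositional logic, let $V$ be the set of variables of $\Theta$, and introduce atoms $p_{XY}$ and $o_{XY}$ for all $X,Y\in V$. An interpretation $M$ *induces* the truth assignment in which $p_{XY}$ holds iff $M(X)\subseteq M(Y)$, and $o_{XY}$ holds iff $M(X)$ meets $M(Y)$. The *axioms* are the following clauses, for all $X,Y,Z\in V$:

$$p_{XX},\qquad o_{XX},\qquad o_{XY}\to o_{YX},\qquad p_{XY}\wedge p_{YZ}\to p_{XZ},\qquad o_{XY}\wedge p_{YZ}\to o_{XZ}.$$

**Lemma 2.1** Every induced assignment satisfies the axioms. Conversely, every assignment that satisfies the axioms is induced by an interpretation whose values are finite sets.

**Proof:** The first statement is immediate. For the second, put

$$M(X)=\{(U,W)\in V^2 \mid o_{UW}\wedge(p_{UX}\vee p_{WX})\text{ is true}\}.$$

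This set contains $(X,X)$, so it is non-empty. If $p_{XY}$ holds, then $M(X)\subseteq M(Y)$ by transitivity. If $M(X)\subseteq M(Y)$, then $(X,X)\in M(Y)$, so $p_{XY}$ holds.

If $o_{XY}$ holds, then $(X,Y)\in M(X)\cap M(Y)$. Conversely, let $(U,W)\in M(X)\cap M(Y)$. Then $p_{U'X}$ and $p_{W'Y}$ hold for some $U',W'\in\{U,W\}$. Since $o_{UW}$ holds and $o$ is reflexive and symmetric, $o_{U'W'}$ holds. The axioms now give $o_{U'Y}$, $o_{YU'}$, $o_{YX}$ and $o_{XY}$, in that order. □

Let $\Phi(\Theta)$ consist of the axioms and, for each formula $XRY\in\Theta$, the clauses of Table 1 for the basic relations that are *not* in $R$. An interpretation satisfies $XRY$ iff its induced assignment satisfies these clauses. Lemma 2.1 therefore has the following consequence.

**Corollary 2.2** $\Theta$ has a model iff $\Phi(\Theta)$ is satisfiable, and in that case it has a model whose values are finite sets. Since $\Phi(\Theta)$ can be computed in polynomial time, $\mathrm{RSAT}(\mathcal S)$ is in NP for every $\mathcal S\subseteq R_5$.

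To compose relations it is convenient to fix a universe. Let $\mathcal U$ consist of the non-empty finite unions of bounded real intervals $[a,b)$. Every satisfiable instance has a model with values in $\mathcal U$: take a model with finite values, number its points, and replace point $i$ by $[i,i+1)$. Unions, non-empty intersections and non-empty differences of two members of $\mathcal U$ are again in $\mathcal U$. Moreover, every member of $\mathcal U$ properly contains some member and is disjoint from some member.

**Definition 2.3** Regard the members of $\mathcal S\subseteq R_5$ as binary relations on $\mathcal U$. A relation on $\mathcal U$ is *derivable* from $\mathcal S$ if it can be obtained from them by finitely many applications of intersection, converse and composition. Here $XR^\smile Y$ means $YRX$, and $X(R\circ R')Y$ means that $XRZ$ and $ZR'Y$ for some $Z\in\mathcal U$.

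On RCC-5 relations, intersection is the intersection of sets of basic relations, and converse exchanges $\mathtt{PP}$ and $\mathtt{PPI}$. The next lemma is standard (cf. Nebel & Bürckert, 1995).

**Lemma 2.4** Let $\mathcal S,\mathcal S'\subseteq R_5$. If every member of $\mathcal S'$ is derivable from $\mathcal S$, then $\mathrm{RSAT}(\mathcal S')$ reduces to $\mathrm{RSAT}(\mathcal S)$ in polynomial time.

**Proof:** Fix a derivation of each member of $\mathcal S'$, and unfold it in every formula. That is, replace $XR^\smile Y$ by $YRX$, replace $X(R\cap R')Y$ by $XRY$ and $XR'Y$, and replace $X(R\circ R')Y$ by $XRZ$ and $ZR'Y$ with $Z$ a new variable. No step changes whether there is a model with values in $\mathcal U$, and each original formula produces a bounded number of new ones. □

## 3. Tractable Subclasses of RCC-5

Table 2 defines four subclasses. They are the ones that Jonsson and Drakengren (1997, Table 2) list element by element. The superscripts give their sizes.

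| Class | Consists of all $R\in R_5$ such that |
|---|---|
| $R_5^{28}$ | if $R$ contains both $\mathtt{PP}$ and $\mathtt{PPI}$, then it contains $\mathtt{PO}$ |
| $R_5^{20}$ | if $R$ contains $\mathtt{PP}$ or $\mathtt{PPI}$, then it contains $\mathtt{DR}$ |
| $R_5^{17}$ | if $R$ is non-empty, then it contains $\mathtt{EQ}$ |
| $R_5^{14}$ | if $R$ contains $\mathtt{DR}$ or $\mathtt{PO}$, then it contains both $\mathtt{PP}$ and $\mathtt{PPI}$ |

Table 2: The four classes.

A clause is *Horn* if it has at most one positive literal. Satisfiability of a set of propositional Horn clauses can be decided in polynomial time (see Dowling & Gallier, 1984).

**Theorem 3.1** $\mathrm{RSAT}(R_5^{28})$ is decidable in polynomial time.

**Proof:** The only clauses of $\Phi(\Theta)$ that can fail to be Horn are the clauses $o_{XY}\to p_{XY}\vee p_{YX}$, which come from formulae $XRY$ with $\mathtt{PO}\notin R$. By Table 2, such an $R$ also omits $\mathtt{PP}$ or $\mathtt{PPI}$. If it omits $\mathtt{PP}$, then $\Phi(\Theta)$ contains $p_{XY}\to p_{YX}$, so the clause can be shortened to $o_{XY}\to p_{YX}$. If it omits $\mathtt{PPI}$, the clause can likewise be shortened to $o_{XY}\to p_{XY}$. We obtain an equivalent set of Horn clauses, and Corollary 2.2 applies. □

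The next class reduces to $R_5^{28}$ by deleting basic relations.

**Theorem 3.2** $\mathrm{RSAT}(R_5^{20})$ is decidable in polynomial time.

**Proof:** Given an instance $\Theta$, delete $\mathtt{PP}$ and $\mathtt{PPI}$ from every relation. The result $\Theta'$ is an instance of $\mathrm{RSAT}(R_5^{28})$, and its models are models of $\Theta$.

Conversely, let $M$ be a model of $\Theta$. Make $p_{XY}$ true iff $M(X)=M(Y)$, and make $o_{XY}$ true iff $M(X)\{\mathtt{PO},\mathtt{EQ}\}M(Y)$. This assignment satisfies the axioms, so by Lemma 2.1 it is induced by some $M'$. Passing from $M$ to $M'$ preserves $\mathtt{DR}$, $\mathtt{PO}$ and $\mathtt{EQ}$, and turns $\mathtt{PP}$ and $\mathtt{PPI}$ into $\mathtt{DR}$. Every relation of $\Theta$ that contains $\mathtt{PP}$ or $\mathtt{PPI}$ contains $\mathtt{DR}$, so $M'$ is a model of $\Theta'$. □

**Theorem 3.3** $\mathrm{RSAT}(R_5^{17})$ is decidable in polynomial time.

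**Proof:** An instance that uses the empty relation has no model. Any other instance is satisfied by a constant interpretation. □

The last class reduces to $R_5^{28}$ by adding a basic relation.

**Theorem 3.4** $\mathrm{RSAT}(R_5^{14})$ is decidable in polynomial time.

**Proof:** Given an instance $\Theta$, add $\mathtt{PO}$ to every relation that contains both $\mathtt{PP}$ and $\mathtt{PPI}$. The result $\Theta'$ is an instance of $\mathrm{RSAT}(R_5^{28})$, and every model of $\Theta$ is a model of $\Theta'$.

Conversely, let $M'$ be a model of $\Theta'$. List its distinct values as $T_1,\dots,T_k$ so that $T_i\subset T_j$ implies $i<j$, and put $M(X)=\{1,\dots,i\}$ when $M'(X)=T_i$. Passing from $M'$ to $M$ preserves $\mathtt{PP}$, $\mathtt{PPI}$ and $\mathtt{EQ}$, and turns $\mathtt{DR}$ and $\mathtt{PO}$ into $\mathtt{PP}$ or $\mathtt{PPI}$. If a relation of $\Theta'$ contains $\mathtt{DR}$ or $\mathtt{PO}$, then the original relation of $\Theta$ contains both $\mathtt{PP}$ and $\mathtt{PPI}$, either by the construction or by Table 2. Hence $M$ is a model of $\Theta$. □

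## 4. Classification of RCC-5

All the hard cases will come from one relation that forces two sets to be comparable under inclusion and another that forces them to be incomparable.

**Definition 4.1** Two relations $K,N\in R_5$ form a *hard pair* if

$$\{\mathtt{PP},\mathtt{PPI}\}\subseteq K\subseteq\{\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}\qquad\text{and}\qquad\{\mathtt{PO}\}\subseteq N\subseteq\{\mathtt{DR},\mathtt{PO}\}.$$

We reduce from Betweenness, which is NP-complete (Opatrny, 1979):

INSTANCE: A finite set $V$ and a set of ordered triples of distinct elements of $V$.
QUESTION: Is there a linear order on $V$ in which every given triple $(X,Y,Z)$ satisfies $X<Y<Z$ or $Z<Y<X$?

**Lemma 4.2** If $K,N$ form a hard pair, then $\mathrm{RSAT}(\{K,N\})$ is NP-hard.

**Proof:** Consider the gadget

$$\Gamma(X,Y,Z)=\{\,W\,N\,X,\ \ W\,N\,Y,\ \ W\,K\,Z\,\},$$

where $W$ is a new variable in each copy. Given an instance of Betweenness, let $\Theta$ consist of the formulae $XKY$ for all distinct $X,Y\in V$, and of the gadgets $\Gamma(X,Y,Z)$ and $\Gamma(Z,Y,X)$ for every triple $(X,Y,Z)$. It can be built in polynomial time. We claim that $\Theta$ has a model iff the required order exists.

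*only-if:* Let $M$ be a model. The sets $M(X)$ with $X\in V$ form a chain, so we can order $V$ linearly in such a way that $X<Y$ implies $M(X)\subseteq M(Y)$. Suppose that $Z$ lies between $X$ and $Y$ in some gadget $\Gamma(X,Y,Z)$. By symmetry we may assume $M(X)\subseteq M(Z)\subseteq M(Y)$. Since $M(W)$ is comparable with $M(Z)$, we get $M(W)\subseteq M(Y)$ or $M(X)\subseteq M(W)$, and $N$ forbids both. The two gadgets of a triple $(X,Y,Z)$ thus prevent $Z$ and $X$ from being in the middle, so $Y$ is in the middle.

*if:* Use the order to identify $V$ with $\{1,\dots,n\}$, and put $M(i)=\{0,1,\dots,i\}$. This satisfies the formulae between members of $V$. In each gadget $\Gamma(i,j,k)$, the number $k$ is either above both $i$ and $j$ or below both. Put

$$M(W)=\begin{cases}\{0,k\}&\text{if }k>i,j,\\ \{0,1,\dots,k\}\cup\{n+1\}&\text{if }k<i,j.\end{cases}$$

Then $M(W)\subset M(k)$ in the first case and $M(k)\subset M(W)$ in the second. In both cases $M(W)$ contains $0$, omits $i$ and $j$, and has an element larger than both. It therefore stands in the relation $\mathtt{PO}$ to $M(i)$ and to $M(j)$, and the gadget is satisfied. □

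The following lemma takes the place of the computer search.

**Lemma 4.3** If $\mathcal S\subseteq R_5$ is contained in none of the classes of Table 2, then a hard pair is derivable from $\mathcal S$.

**Proof:** Choose $A,B,C,D\in\mathcal S$, not necessarily distinct, that violate the four conditions of Table 2 in turn:

- $A$ contains $\mathtt{PP}$ and $\mathtt{PPI}$, but not $\mathtt{PO}$;
- $B$ contains $\mathtt{PP}$ or $\mathtt{PPI}$, but not $\mathtt{DR}$;
- $C$ is non-empty and does not contain $\mathtt{EQ}$;
- $D$ contains $\mathtt{DR}$ or $\mathtt{PO}$, and at most one of $\mathtt{PP}$ and $\mathtt{PPI}$.

*Step 1: deriving $K$.* Taking the converse if necessary, assume $\mathtt{PP}\in B$. Then $E=A\cap B$ satisfies $\mathtt{PP}\in E\subseteq\{\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}$. If $\mathtt{PPI}\in E$, take $K=E$. Otherwise $E$ is $\subset$ or $\subseteq$, and

$$X(E^\smile\circ E)Y\quad\text{iff}\quad X\cap Y\neq\varnothing.$$

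Indeed, a witness $Z$ for the composition is a non-empty subset of $X\cap Y$, and conversely any $Z\in\mathcal U$ with $Z\subset X\cap Y$ is a witness. So we can take $K=A\cap(E^\smile\circ E)=A-\{\mathtt{DR}\}$.

*Step 2: deriving a non-empty RCC-5 relation $J\subseteq\{\mathtt{DR},\mathtt{PO}\}$.* If $C\subseteq\{\mathtt{DR},\mathtt{PO}\}$, take $J=C$. Otherwise, taking the converse if necessary, assume $\mathtt{PP}\in C$. Then $L=C\cap K$ satisfies $\mathtt{PP}\in L\subseteq\{\mathtt{PP},\mathtt{PPI}\}$. The relation $I=D\cap D^\smile$ contains $\mathtt{DR}$ or $\mathtt{PO}$, and neither $\mathtt{PP}$ nor $\mathtt{PPI}$. We can take $J=I-\{\mathtt{EQ}\}$, because

$$I\cap(L\circ I)=I-\{\mathtt{EQ}\}.$$

To see this, suppose $XLZ$ and $ZIY$. Then $X,Z$ are properly nested and $Y,Z$ are not, so $X\ne Y$. Conversely, suppose $XIY$ and $X\neq Y$. Form $Z$ by adding to $X$ an interval disjoint from $X\cup Y$. Then $X\subset Z$, and $Z$ has the same basic relation to $Y$ as $X$ has, namely $\mathtt{DR}$ or $\mathtt{PO}$. Hence $XLZ$ and $ZIY$.

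*Step 3: deriving $N$.* If $\mathtt{PO}\in J$, take $N=J$. Otherwise $J=\{\mathtt{DR}\}$, and

$$X(K\circ J)Y\quad\text{iff}\quad X\not\subseteq Y.$$

Indeed, a witness $Z$ meets $X$ and is disjoint from $Y$, and conversely any $Z\in\mathcal U$ with $Z\subset X-Y$ is a witness. So we can take $N=(K\circ J)\cap(K\circ J)^\smile=\{\mathtt{DR},\mathtt{PO}\}$. □

The classification of Jonsson and Drakengren (1997) now follows.

**Theorem 4.4** Let $\mathcal S\subseteq R_5$. If $\mathcal S$ is contained in $R_5^{28}$, $R_5^{20}$, $R_5^{17}$ or $R_5^{14}$, then $\mathrm{RSAT}(\mathcal S)$ is decidable in polynomial time. Otherwise it is NP-complete.

**Proof:** The first statement follows from Theorems 3.1–3.4. In the remaining case the problem is NP-hard by Lemmas 4.3, 4.2 and 2.4, and it is in NP by Corollary 2.2. □

**Corollary 4.5** If $\mathrm P\neq\mathrm{NP}$, the four classes are exactly the maximal tractable subclasses of RCC-5.

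**Proof:** It remains only to see that none of the four lies in a larger one. The relation $\{\mathtt{DR},\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}$ belongs to all of them except $R_5^{28}$. The relation $\{\mathtt{PP},\mathtt{EQ}\}$ belongs to $R_5^{17}$ and $R_5^{14}$ but not to $R_5^{20}$. Finally, $\{\mathtt{PP}\}$ belongs to $R_5^{14}$ but not to $R_5^{17}$. □

## 5. Discussion

The original hardness proof also begins by choosing one relation outside each of the four classes. It then tests the closure of every possible choice by machine. Lemma 4.3 uses only the reason why each relation lies outside its class, and so treats all choices together. Lemma 4.2 covers both hardness results that the original proof needs: the one of Renz and Nebel for $\{\mathtt{PP},\mathtt{PPI}\}$ with $\{\mathtt{PO}\}$, and its variant with $\{\mathtt{DR},\mathtt{PO}\}$. On the polynomial side, the reductions to $R_5^{28}$ replace two algorithms, the lemmas on acyclic and DAG-satisfying relations, and the machine computation for $R_5^{14}$.

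Several ingredients have precedents. Renz and Nebel (1999) already proved Theorem 3.1 with Horn clauses, which they obtained from an encoding in modal logic. Writing down Horn axioms for the relations themselves follows the treatment of the ORD-Horn class by Nebel and Bürckert (1995). Lemma 2.1 is a version of the known representation of abstract RCC-5 structures by sets (see, e.g., Lutz & Wolter, 2006). The description of $R_5^{28}$ in Table 2 is also known (see, e.g., Cohen-Solal, 2026). The proof of Theorem 3.3 is that of Jonsson and Drakengren, and the models built in Theorems 3.2 and 3.4 have the same shape as theirs.

Betweenness was used as a source of hardness for Allen's algebra by Krokhin et al. (2003). The gadget of Lemma 4.2, with two new variables per triple, resembles the one used for interval graph sandwiches by Golumbic, Kaplan, and Shamir (1994). The lemma itself is closely related to the NP-completeness of the comparability graph sandwich problem (Golumbic, Kaplan, & Shamir, 1995).

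## 6. Conclusions

We have reproved the classification of all $2^{32}$ subclasses of RCC-5 without machine assistance. A subclass of one of the four classes in Table 2 is trivial or reduces to Horn satisfiability. Every other subclass expresses comparability and incomparability, and hence encodes Betweenness.

## References

Bennett, B. (1994). Spatial reasoning with propositional logics. In *Proceedings of KR-94*, pp. 51–62.

Bodirsky, M., & Bodor, B. (2024). A complexity dichotomy in spatial reasoning via Ramsey theory. *ACM Transactions on Computation Theory*, 16(2). arXiv:2008.10261.

Bodirsky, M., & Chen, H. (2007). Qualitative temporal and spatial reasoning revisited. In *Computer Science Logic*, LNCS 4646, pp. 194–207.

Bodirsky, M., Hils, M., & Krimkevich, A. (2011). Tractable set constraints. arXiv:1104.1045.

Cohen-Solal, Q. (2026). Tractability of multi-scale mereological relations. arXiv:2612.23278.

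Dowling, W. F., & Gallier, J. H. (1984). Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3), 267–284.

Golumbic, M. C., Kaplan, H., & Shamir, R. (1994). On the complexity of DNA physical mapping. *Advances in Applied Mathematics*, 15, 251–261.

Golumbic, M. C., Kaplan, H., & Shamir, R. (1995). Graph sandwich problems. *Journal of Algorithms*, 19, 449–473.

Jonsson, P., & Drakengren, T. (1997). A complete classification of tractability in RCC-5. *Journal of Artificial Intelligence Research*, 6, 211–221.

Krokhin, A., Jeavons, P., & Jonsson, P. (2003). Reasoning about temporal relations: The tractable subalgebras of Allen's interval algebra. *Journal of the ACM*, 50(5), 591–640.

Lutz, C., & Wolter, F. (2006). Modal logics of topological relations. *Logical Methods in Computer Science*, 2(2). arXiv:cs/0605064.

Nebel, B., & Bürckert, H.-J. (1995). Reasoning about temporal relations: A maximal tractable subclass of Allen's interval algebra. *Journal of the ACM*, 42(1), 43–66.

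Opatrny, J. (1979). Total ordering problem. *SIAM Journal on Computing*, 8(1), 111–114.

Randell, D. A., Cui, Z., & Cohn, A. G. (1992). A spatial logic based on regions and connection. In *Proceedings of KR-92*, pp. 165–176.

Renz, J., & Nebel, B. (1999). On the complexity of qualitative spatial reasoning: A maximal tractable fragment of the Region Connection Calculus. *Artificial Intelligence*, 108, 69–123. Preliminary version in *Proceedings of IJCAI-97*.
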